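\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\II}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\zero}{\mathbf 0}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{A short proof of existence and uniqueness for a non-degenerate infinite system of neurons under Yaginuma's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yaginuma's theorem on the existence and uniqueness of a stationary system of countably many neurons with integer membrane potentials. Its main hypothesis is that the input rate of each neuron is at most its rate of forced resets. We explore the past while recording up to which level each potential has to be known. An explicit function of these levels is a nonnegative supermartingale, and its convergence makes the exploration stop. The argument covers equality in the hypothesis, and needs the rates to be finite at each neuron but not uniformly bounded. It uses a non-degeneracy condition, absent from the original statement, which we show to be necessary. When the hypothesis holds with a uniform margin, the same supermartingale gives the original error bound for the approximation by finitely many neurons.
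\end{abstract}

\section{Introduction}

A neuron collects inputs from other neurons and from outside the network, and these inputs raise its membrane potential. The higher the potential, the more likely the neuron is to spike. A spike returns the neuron to rest and is passed on to other neurons. Thus spikes both erase and spread the memory of the initial state, and one expects a single stationary regime when the first effect dominates.

Galves and L\"ocherbach \cite{GL} proved a result of this kind for infinitely many neurons in discrete time. Yaginuma \cite{Y} introduced a continuous time Markov model with integer potentials, in which a spike attempt with threshold $k$ succeeds if the potential is at least $k$. An attempt preceded by $k$ consecutive external stimuli therefore succeeds whatever the rest of the system does. Theorem~1 of \cite{Y} states that there is a unique stationary process if the rates are uniformly bounded and, for every neuron $i$, the rate $d_i$ of these forced resets is at least the rate $b_i$ of possible inputs from other neurons.

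The only proof we know is the one in \cite{Y}; our comments refer to the arXiv version. Following the clan of ancestors method \cite{FFG} and a construction from \cite{BG}, it introduces a set-valued process in which neuron $i$ dies at rate $d_i$. It proves non-explosion by Gronwall's inequality, and then sums a geometric bound $\alpha^n$ on the tail of the number of steps. This summation needs $\alpha<1$, while the statement allows $\alpha=1$. Moreover, forced resets do not form a Poisson process, since each is recognized from the events preceding it. The passage from the set-valued process to the generator of the model thus needs a further argument, which is not written out. Related criteria for other models, such as those of B\'erard and Piau \cite{BP} and of Gon\c{c}alves and Mauffret \cite{GM}, also assume strict subcriticality.

Here we attach to each ancestor $i$ a \emph{level} $m(i)$, meaning that we only need to know the minimum of its potential and $m(i)$. The levels form a Markov chain driven by the actual clocks of the model. A two-line computation shows that
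\[
W=\sum_i\bigl(1-\rho_i^{m(i)}\bigr)
\]
is a supermartingale, where $\rho_i$ is the proportion of stimuli among the clock rings of neuron $i$. Every new ancestor raises $W$ by exactly one, so there are only finitely many. No growth estimate, tail bound or comparison process is needed, and $\alpha=1$ requires no separate treatment.

The forced resets and the quantity $d_i$ are taken from \cite{Y}, where a supermartingale is also used, to bound the mean number of steps when $\alpha<1$. What we add is the chain of levels and the function $W$. The latter is in the spirit of the martingales for waiting times of patterns in \cite{Li}. The construction of the process from a finite exploration is coupling from the past \cite{PW,FFG}. For uniqueness we compose a test function backwards with the maps of the dynamics, a standard form of duality; see for instance \cite{LS}. The coupling with a finite system follows \cite{GLO,Y}. No result of these papers is used in the proofs.

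Section~\ref{def} contains the model and the statements, and Section~\ref{sim} the exploration. In Section~\ref{pf13} we show that the exploration stops and deduce existence and uniqueness. Section~\ref{pf2} treats the finite approximation.

\section{Definition and results}\label{def}

Let $\II$ be a countable set of neurons, $\N=\{0,1,\dots\}$ and $S=\N^{\II}$, with the product topology. We are given rates $\lambda_j(k)\ge0$ for $j\in\II$ and $k\ge0$, with $\sum_k\lambda_j(k)>0$ for each $j$. We are also given sets $V^k_{j\to\cdot}\subset\II$ for $k\ge1$, which may be infinite. Put $V^k_{\cdot\to i}=\{j: i\in V^k_{j\to\cdot}\}$.

A pair $e=(j,k)$ is called a \emph{type}. It has rate $\lambda_e=\lambda_j(k)$ and acts on $\xi\in S$ by the following map $\pi_e$.
\begin{itemize}
\item If $k=0$ (a stimulus), $\pi_e$ adds $1$ to $\xi(j)$.
\item If $k\ge1$ and $\xi(j)\ge k$ (a spike), $\pi_e$ sets $\xi(j)$ to $0$ and adds $1$ to $\xi(i)$ for every $i\in V^k_{j\to\cdot}\setminus\{j\}$.
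\item If $k\ge1$ and $\xi(j)<k$, then $\pi_e\xi=\xi$.
\end{itemize}
For bounded cylinder functions $f$, set
\[
\LL f(\xi)=\sum_e\lambda_e\,[f(\pi_e\xi)-f(\xi)].
\]
We say that a process $(X_t)_{t\in\R}$ \emph{has generator $\LL$} if its paths are right-continuous with left limits and, for all such $f$ and all $s<t$,
\begin{equation}\label{mp}
\E\Bigl[f(X_t)-f(X_s)-\int_s^t\LL f(X_r)\,dr\Bigm|\F_s\Bigr]=0,
\qquad \F_s=\sigma(X_r:r\le s).
\end{equation}
For $i\in\II$ define
\begin{align*}
b_i&=\sum_{k\ge1}\sum_{j\in V^k_{\cdot\to i}}\lambda_j(k), &
\Lambda_i&=b_i+\sum_{k\ge0}\lambda_i(k),\\
\rho_i&=\frac{\lambda_i(0)}{\sum_{k\ge0}\lambda_i(k)}, &
d_i&=\sum_{k\ge1}\lambda_i(k)\rho_i^k .
\end{align*}

\begin{theo}\label{T1}
Suppose that
\begin{equation}\label{H}
\Lambda_i<\infty\quad\text{and}\quad b_i\le d_i\qquad\text{for all } i\in\II .
\end{equation}
Then there is exactly one law of a stationary process with generator $\LL$ if and only if
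\begin{equation}\label{ND}
\sum_{k\ge1}\lambda_i(k)>0\quad\text{and}\quad\lambda_i(0)+\lambda_i(1)>0\qquad\text{for all } i\in\II .
\end{equation}
\end{theo}

Theorem~1 of \cite{Y} assumes (\ref{H}) together with $\sup_i\Lambda_i<\infty$. It does not mention (\ref{ND}), which is automatic if the rates are understood to be strictly positive. Condition (\ref{ND}) excludes only a neuron that never attempts to spike and a neuron that can stay forever at either $0$ or $1$. Since it is necessary, Theorem~\ref{T1} covers every case in which the original statement is true.

The margin in (\ref{H}) is measured by the constant $\alpha$ of \cite{Y}, which can be written as
\[
\alpha=1-\inf_{i\in\II}\frac{d_i-b_i}{\Lambda_i}.
\]

\begin{ex}
On $\II=\Z$, let $\lambda_i(0)=5$, $\lambda_i(1)=3$, $\lambda_i(2)=2$ and $V^2_{i\to\cdot}=\{i+1\}$, all other rates being zero and all other sets empty. Then $\rho_i=1/2$ and $b_i=d_i=2$. Theorem~\ref{T1} applies, with $\alpha=1$.
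\end{ex}

For $F\subset\II$, the \emph{system restricted to $F$} has neurons $j\in F$, the same rates $\lambda_j(k)$, and the sets $V^k_{j\to\cdot}\cap F$. Restriction preserves $\rho_i$ and $d_i$ and does not increase $b_i$, so it preserves (\ref{H}) and (\ref{ND}). Both conditions hold if all $\Lambda_i$ are finite and $\alpha<1$.

\begin{theo}\label{T2}
Suppose that all $\Lambda_i$ are finite and that $\alpha<1$. Let $F\subset\II$ be finite. The stationary process $\xi$ and the stationary process $\xi^{[F]}$ of the restricted system can be perfectly sampled together at any $i\in F$, in such a way that
\[
P\bigl(\xi_0(i)\ne\xi^{[F]}_0(i)\bigr)\le\frac{\delta(F)}{1-\alpha},
\qquad
\delta(F)=\max_{u\in F}\frac1{\Lambda_u}\sum_{k\ge1}\ \sum_{j\in V^k_{\cdot\to u}\setminus F}\lambda_j(k).
\]
\end{theo}

This implies Theorem~2 of \cite{Y}, whose constant $\delta(F)$ is at least ours.

\section{Perfect simulation}\label{sim}

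From here to the end of Section~\ref{pf1} we assume (\ref{H}) and
\begin{equation}\label{P}
0<\rho_i<1\qquad\text{for all } i\in\II .
\end{equation}
A neuron with $\rho_i\in\{0,1\}$ receives no input from the others. Such neurons are dealt with in Section~\ref{deg}.

For each type $e$ take a Poisson process on $\R$ with rate $\lambda_e$, independently of the others. If $t$ is one of its points and $e=(j,k)$, we call $(t,e)$ a \emph{mark} of neuron $j$ with \emph{label} $k$. The type or the mark \emph{touches} $i$ if $j=i$, or if $k\ge1$ and $i\in V^k_{j\to\cdot}$. The map $\pi_e$ can change only the coordinates that $e$ touches. For a finite set $C$, write $e\sim C$ if $e$ touches some element of $C$. Then
\[
R(C):=\sum_{e\sim C}\lambda_e\ \le\ \Lambda(C):=\sum_{i\in C}\Lambda_i<\infty .
\]
Almost surely all marks have distinct times, and each neuron is touched by finitely many marks in each bounded interval.

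\subsection{Backward sketch procedure}

A \emph{level function} is a map $m:\II\to\N\cup\{\infty\}$ whose \emph{clan} $C(m)=\{i:m(i)>0\}$ is finite. We write $\xi\wedge m$ for the coordinatewise minimum. For $e=(j,k)\sim C(m)$, let $\theta_em$ be the level function which equals $m$ outside $j$ and satisfies
\[
(\theta_em)(j)=
\begin{cases}
m(j)-1 & \text{if } j\in C(m),\ k=0,\\
k & \text{if } j\in C(m),\ k\ge1,\\
\infty & \text{if } j\notin C(m),
\end{cases}
\]
with $\infty-1=\infty$. The third case is called a \emph{birth}; it can only occur for $k\ge1$.

\begin{lem}\label{L}
If $e\sim C(m)$ and $\xi\wedge\theta_em=\eta\wedge\theta_em$, then $(\pi_e\xi)\wedge m=(\pi_e\eta)\wedge m$.
\end{lem}

\begin{proof}
Let $e=(j,k)$. For $i\ne j$ we have $\xi(i)\wedge m(i)=\eta(i)\wedge m(i)$, and this remains true if both potentials are raised by $1$.

If $k=0$, only coordinate $j$ changes, and $(x+1)\wedge m(j)=1+\bigl(x\wedge(m(j)-1)\bigr)$ gives the claim. If $k\ge1$, then $\xi(j)\wedge k=\eta(j)\wedge k$. Either $\xi(j)=\eta(j)<k$ and neither configuration changes, or $j$ spikes in both. In the second case $j$ is set to $0$ in both, and the same other coordinates are raised by $1$.
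\end{proof}

\subsection{Algorithms}

Fix a finite nonempty set $A\subset\II$ and a time $t$. For a finite set $E$ of marks, let $\pi_E$ be the map which applies the corresponding maps $\pi_e$ in chronological order. Let $\zero$ denote the zero function on $\II$.

\medskip
\noindent\textbf{Algorithm 1} (backward sketch from $(A,t)$).
\begin{enumerate}
\item Set $T_0=0$, and let $m_0$ be $\infty$ on $A$ and $0$ elsewhere.
\item While $C_n:=C(m_n)$ is nonempty, read the latest mark which touches $C_n$, has time at most $t$, and precedes all marks already read. Call it $(t-T_{n+1},e_{n+1})$ and set $m_{n+1}=\theta_{e_{n+1}}m_n$.
\item Return the set $B$ of marks read.
\end{enumerate}

\noindent\textbf{Algorithm 2} (forward assignment). Return the restriction of $\pi_B\zero$ to $A$.

\medskip
Let $N=\inf\{n:C_n=\emptyset\}$ be the number of steps, and put $m_n=\zero$ for $n>N$. By the strong Markov property of the time-reversed Poisson processes, on $\{N>n\}$ we have
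\begin{equation}\label{step}
P\bigl(T_{n+1}-T_n\in dr,\ e_{n+1}=e\bigm|\text{first $n$ steps}\bigr)
=\lambda_e\exp(-R(C_n)r)\,dr,\qquad e\sim C_n .
\end{equation}

\begin{prop}\label{Pr}
Suppose that $N<\infty$. If $E\supset B$ is a finite set of marks with times at most $t$, then $\pi_E\eta=\pi_B\zero$ on $A$ for every $\eta\in S$.
\end{prop}

\begin{proof}
Run the two evolutions forward in time, and say that they agree up to $m$ if their minima with $m$ are equal. Just before the mark $e_N$ they agree up to $m_N=\zero$. If they agree up to $m_{n+1}$ just before $e_{n+1}$, then by Lemma~\ref{L} they agree up to $m_n$ just after it. This lasts until the mark $e_n$, or through time $t$ if $n=0$, because the marks in between do not touch $C_n$. At the end they agree up to $m_0$, which is the claim.
\end{proof}

It remains to see that Algorithm~1 stops.

\begin{theo}\label{T3}
Under (\ref{H}) and (\ref{P}), for each $A$ and $t$ we have $N<\infty$ almost surely.
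\end{theo}

\section{Proofs of Theorems \ref{T1} and \ref{T3}}\label{pf13}

\subsection{Proof of Theorem \ref{T3}}

With the convention $\rho_i^\infty=0$, let
\[
W(m)=\sum_{i\in\II}\bigl(1-\rho_i^{m(i)}\bigr).
\]
Only the clan contributes to the sum. Take $i\in C(m)$ and write $l=m(i)$. By the definition of $\rho_i$,
\begin{align*}
\sum_{k\ge0}\lambda_i(k)\bigl[W(\theta_{(i,k)}m)-W(m)\bigr]
&=\lambda_i(0)(\rho_i^{l}-\rho_i^{l-1})+\sum_{k\ge1}\lambda_i(k)(\rho_i^{l}-\rho_i^k)\\
&=\rho_i^{l-1}\Bigl(\rho_i\sum_{k\ge0}\lambda_i(k)-\lambda_i(0)\Bigr)-d_i=-d_i .
\end{align*}
The remaining types touching $C(m)$ are births. Each raises $W$ by exactly $1$, and their total rate is at most $\sum_{i\in C(m)}b_i$. By (\ref{step}) and (\ref{H}), on $\{N>n\}$,
\begin{equation}\label{drift}
\E\bigl[W(m_{n+1})-W(m_n)\bigm|\text{first $n$ steps}\bigr]
\le-\frac1{R(C_n)}\sum_{i\in C_n}(d_i-b_i)\le0 .
\end{equation}
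So $W(m_n)$ is a nonnegative supermartingale and converges almost surely. In particular there are finitely many births.

Suppose that nevertheless $N=\infty$. After the last birth the clan can only shrink, so some neuron $i$ stays in it forever. All marks read touch the finite set $\bigcup_nC_n$, so $T_n\to\infty$. Hence every sufficiently early mark of $i$ is read. Choose $k\ge1$ with $\lambda_i(k)>0$. The labels of the marks of $i$, listed backwards from $t$, are i.i.d., and $\lambda_i(0)>0$. Thus they contain infinitely many occurrences of a $k$ followed by $k$ zeros; this holds almost surely for all $i$ at once. Only marks of $i$ change the level of $i$, so reading such a block brings that level to $0$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{T1} under (\ref{P})}\label{pf1}

\noindent\emph{Existence.}
Almost surely, Algorithm~1 stops from $(\{i\},t)$ for all $i$ and all rational $t$. If no mark in $(t,t']$ touches $i$, it reads the same marks from $t$ as from $t'$. It therefore stops for all real $t$. For the same reason the output $\xi_t(i)$ of Algorithm~2 is a right-continuous step function of $t$, which jumps only at marks touching $i$. The process $\xi$ is adapted to the filtration of the marks. It is stationary because the construction commutes with time shifts.

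Let $(t,e)$ be a mark of neuron $j$, and let $i\in\II$. Choose $s<t$ such that no mark in $(s,t)$ touches $i$ or $j$. Let $E$ consist of all marks other than $(t,e)$ read from $(\{i\},s)$, $(\{j\},s)$ or $(\{i\},t)$. Their times are at most $s$. By Proposition~\ref{Pr}, $\pi_E\zero$ agrees with $\xi_{t-}$ at $i$ and $j$, and $\xi_t(i)=(\pi_e\pi_E\zero)(i)$. Since $(\pi_e\eta)(i)$ depends only on $\eta(i)$ and $\eta(j)$, we obtain $\xi_t=\pi_e\xi_{t-}$.

Consequently, for bounded $f$ depending on a finite set $A$ of coordinates and any $s<t$,
\[
f(\xi_t)-f(\xi_s)=\sum_{\substack{\text{marks }(r,e)\\ s<r\le t,\ e\sim A}}\bigl[f(\pi_e\xi_{r-})-f(\xi_{r-})\bigr].
\]
The summands are bounded and predictable, and $R(A)<\infty$. Compensating the Poisson processes gives (\ref{mp}).

\medskip
\noindent\emph{Uniqueness.}
Let $X$ be any stationary process with generator $\LL$, and let $f$ and $A$ be as above. Run Algorithm~1 from $(A,0)$ on a separate probability space, with expectation $\hat\E$, and put
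\[
f_n=f\circ\pi_{e_1}\circ\dots\circ\pi_{e_n},\qquad n(t)=\max\{n\le N:T_n\le t\}.
\]
By Lemma~\ref{L}, $f_n(\eta)$ depends only on $\eta\wedge m_n$. Thus $f_n$ depends only on the coordinates in $C_n$, and $f_N$ is a constant function.

Fix $s$ and a bounded $\F_s$-measurable variable $Y$, and set $u(t,g)=\E[Yg(X_{s+t})]$ for $t\ge0$. If $g$ is bounded and depends only on a finite set $C$ of coordinates, then $\LL g=\sum_{e\sim C}\lambda_e\,g\circ\pi_e-R(C)g$. Variation of constants in (\ref{mp}) gives
\[
u(t,g)=\exp(-R(C)t)\,u(0,g)+\sum_{e\sim C}\int_0^t\lambda_e\exp(-R(C)r)\,u(t-r,g\circ\pi_e)\,dr .
\]
By (\ref{step}), the right side is an average over one step of Algorithm~1. Applying the identity successively to $(g,C)=(f_0,C_0),(f_1,C_1),\dots$ yields, for every $\ell$,
\[
u(t,f)=\hat\E\bigl[u(0,f_{n(t)});\,n(t)<\ell\bigr]+\hat\E\bigl[u(t-T_\ell,f_\ell);\,n(t)\ge\ell\bigr].
\]
Both integrands are bounded by $\|Y\|_\infty\|f\|_\infty$, and $n(t)\le N<\infty$. Letting $\ell\to\infty$ we find
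\begin{equation}\label{dual}
\E[f(X_{s+t})\mid\F_s]=P_tf(X_s),\qquad\text{where } P_tf(\eta)=\hat\E\bigl[f_{n(t)}(\eta)\bigr].
\end{equation}
As $t\to\infty$, $P_tf$ converges boundedly to the constant $\hat\E f_N$. By stationarity $\E f(X_0)=\E P_tf(X_0)$ for all $t$, so $\E f(X_0)=\hat\E f_N$. This determines the law of $X_0$. Then (\ref{dual}) determines all finite-dimensional distributions, by induction on the number of times. \qed

\subsection{Proof of Theorem \ref{T1} in the remaining cases}\label{deg}

Now assume only (\ref{H}), and let $\rho_i\in\{0,1\}$. Then $d_i=0$, so $b_i=0$ and no other neuron acts on $i$. A stationary process $X$ with generator $\LL$ satisfies $\E\LL f(X_0)=0$. Taking for $f$ the indicator of $\{\xi(i)\le l\}$ gives
\[
\lambda_i(0)P(X_0(i)=l)=\sum_{k\ge1}\lambda_i(k)P\bigl(X_0(i)\ge k,\ X_0(i)>l\bigr),\qquad l\in\N .
\]
There are three cases.
\begin{enumerate}
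\item If $\rho_i=1$, then $P(X_0(i)=l)=0$ for all $l$. So no stationary process exists.
\item If $\rho_i=0$ and $\lambda_i(1)=0$, the case $l=0$ shows that $X_0(i)<k$ almost surely whenever $\lambda_i(k)>0$. So the terms of $\LL$ belonging to neuron $i$ vanish along $X$. They also vanish at all configurations with $\xi(i)\in\{0,1\}$. Replacing the $i$th coordinate of $X$ by the constant $0$, or by the constant $1$, therefore gives two different stationary processes with generator $\LL$.
\item If $\rho_i=0$ and $\lambda_i(1)>0$, the case $l=0$ and right-continuity show that almost surely $X_t(i)=0$ for all $t$.
\end{enumerate}
Condition (\ref{ND}) fails exactly when some neuron is in one of the first two cases, so it is necessary. If it holds, all neurons outside $\II'=\{i:0<\rho_i<1\}$ are in the third case. The stationary processes with generator $\LL$ are then exactly those of the system restricted to $\II'$, extended by zero. Section~\ref{pf1} applies to that system. \qed

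\section{Proof of Theorem \ref{T2}}\label{pf2}

Since $\alpha<1$, every $d_j$ is positive and (\ref{P}) holds. Construct $\xi^{[F]}$ from the marks of the neurons in $F$, and run Algorithm~1 for the full system from $(\{i\},0)$. We have $W(m_0)=1$ and $d_j-b_j\ge(1-\alpha)\Lambda_j$. Summing (\ref{drift}) over $n$ gives
\begin{equation}\label{sum}
\E\sum_{n<N}\frac{\Lambda(C_n)}{R(C_n)}\le\frac1{1-\alpha}.
\end{equation}
In particular $\E N\le1/(1-\alpha)$.

If all marks read belong to neurons in $F$, the restricted system reads the same marks and returns the same value. Otherwise, consider the first mark $e_{n+1}=(j,k)$ read with $j\notin F$. Then $C_n\subset F$, $k\ge1$, and $j\in V^k_{\cdot\to u}\setminus F$ for some $u\in C_n$. By (\ref{step}), given the first $n$ steps, such a step has probability at most $\delta(F)\Lambda(C_n)/R(C_n)$. Summing over $n<N$ and using (\ref{sum}) proves the theorem. \qed

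\end{document}
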